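# A Sampling Theorem for the Sliced Wasserstein Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Wasserstein distance between persistence diagrams is an average over all directions of the plane, but it is usually computed from $M$ equally spaced ones. We determine the worst-case *relative* error of this computation, over all pairs of diagrams with at most $N$ points, up to a factor $N^{o(1)}$ when $M\ge N$. The error is at most $N(\log N)^{O(\log\log N)}/M$, with no assumption on the size or the separation of the points, and it is at least a constant times $\min(1,N/M)$. An almost linear number of equally spaced directions is therefore necessary and sufficient to preserve the distance. The extra factor cannot be removed: once $M$ exceeds a constant times $N^2\log N$, the error is at least a constant times $N\sqrt{\log N}/M$. The upper bound follows from a Bernstein-type inequality for the one-dimensional transport cost, viewed as a function of the direction.

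## 1 Introduction

Persistence diagrams summarize the topology of data by finite multisets of points in the plane. To use them in kernel methods, Carrière, Cuturi and Oudot [3] introduced the Sliced Wasserstein distance $\mathrm{SW}$ between diagrams. It projects two diagrams onto a line, solves the transport problem there, and averages over all lines. They proved that $\mathrm{SW}$ yields a positive definite kernel, and that it is equivalent to the first diagram distance $d_1$ on diagrams of bounded cardinality.

**Finitely many directions.** The equivalence theorem of [3] concerns the exact average. Algorithm 1 of [3] computes instead the average $\mathrm{SW}_M$ over $M$ equally spaced directions, and the ratio $\mathrm{SW}_M/\mathrm{SW}$ is studied there experimentally. For $N$-point diagrams in the unit square, the additive error is easily seen to be $O(N/M)$. This says nothing about diagrams that are close to each other, so it does not transfer the equivalence theorem to $\mathrm{SW}_M$. For that purpose one needs a bound on the ratio itself, valid for all pairs of diagrams at once.

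**Related work.** One line of work compares the exact sliced distance with the unsliced one. See [2, 13] for diagrams and [1, 10] for probability measures. A second line bounds the additive error of Monte Carlo and quasi-Monte Carlo sampling of the directions [9, 12].

A third line, closer to ours, asks what a fixed set of directions retains about all $N$-point sets. By a classical theorem of Rényi [11], any $N+1$ projections determine such a set, and regular polygons show that $N$ equally spaced projections do not; see also [7]. This is a qualitative statement. Dym, Wellershoff, Tsoukanis, Levy and Balan [4] obtain a quantitative one, namely distortion of order $N^2$ with respect to the 2-Wasserstein distance between point clouds, but they use at least on the order of $N^2$ directions. We know of no earlier uniform bound on the relative error of $\mathrm{SW}_M$ with a subquadratic number of directions.

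**Contributions.** Let $E(N,M)$ be the supremum of $|\mathrm{SW}_M/\mathrm{SW}-1|$ over pairs of distinct diagrams with at most $N$ points, where $N\ge4$. We prove the following, with absolute constants $c,C>0$.

- For all $M$, we have $E(N,M)\le N(\log N)^{C\log\log N}/M$ (Theorem 3.2). Hence $N^{1+o(1)}$ directions make the computed kernel as stable and as discriminative as the exact one, up to constant factors.
- For all $M$, we have $E(N,M)\ge\frac17\min(1,N/M)$ (Theorem 4.1). The exponents of $N$ and $M$ in the upper bound are thus optimal.
- For $M\ge CN^2\log N$, we have $E(N,M)\ge cN\sqrt{\log N}/M$ (Theorem 4.2). The natural guess $O(N/M)$ is therefore false.

We also observe that any other fixed choice of directions and nonnegative weights needs $\Omega(\sqrt N)$ directions to be accurate within a constant factor (Proposition 4.3).

## 2 Background

### 2.1 The Sliced Wasserstein kernel

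A *persistence diagram* is here a finite multiset of points of $\mathbb R^2$ lying strictly above the diagonal $\Delta$. We identify it with its counting measure, and write $\mathcal D_N$ for the set of diagrams with at most $N$ points, counted with multiplicity.

Let $\pi_\Delta$ be the orthogonal projection onto $\Delta$, and let $u_\theta=(\cos\theta,\sin\theta)$. For diagrams $\mu_1,\mu_2$, let $\mathcal W(\theta)$ be the 1-Wasserstein distance between the images of $\mu_1+\pi_\Delta\mu_2$ and $\mu_2+\pi_\Delta\mu_1$ under $z\mapsto\langle z,u_\theta\rangle$. Following [3], set
$$\mathrm{SW}(\mu_1,\mu_2)=\frac1\pi\int_0^\pi\mathcal W(\theta)\,d\theta,\qquad 
\mathrm{SW}_M(\mu_1,\mu_2)=\frac1M\sum_{j=0}^{M-1}\mathcal W(\theta_j),\qquad \theta_j=-\frac\pi2+\frac{j\pi}M .$$
The kernels with bandwidth $\sigma$ are $k_{\rm SW}=\exp(-\mathrm{SW}/2\sigma^2)$ and $k_M=\exp(-\mathrm{SW}_M/2\sigma^2)$.

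The distance $d_1$ is the least total $\ell^\infty$ cost of a partial matching, where unmatched points are sent to $\Delta$. The stability and discriminativity theorems of [3] give, on $\mathcal D_N$,
$$cN^{-2}\,d_1\le \mathrm{SW}\le2\sqrt2\,d_1. \tag{1}$$
We use (1) only in Corollary 3.6.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. Discs $B(x,\rho)$ are closed. For a $\pi$-periodic function $F$, we write $\operatorname{Var}F$ for its total variation over one period.

### 2.2 Slices of signed measures

A *configuration* is a finitely supported, integer-valued signed measure $\tau$ on $\mathbb R^2$ with $\tau(\mathbb R^2)=0$. Put $\|\tau\|=\sum_z|\tau(\{z\})|$, and define
$$D_\tau(\theta,t)=\tau\{z:\langle z,u_\theta\rangle\le t\},\qquad F_\tau(\theta)=\int_{\mathbb R}|D_\tau(\theta,t)|\,dt .$$
Let $S(\tau)$ be the mean of $F_\tau$ over $[0,\pi]$, and let $S_M(\tau)$ be its mean over $\theta_0,\dots,\theta_{M-1}$. The following facts are immediate.

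- The function $F_\tau$ is continuous and $\pi$-periodic, and it does not change when $\tau$ is translated. If $\tau\ne0$, then $S(\tau)>0$.
- We have $F_{\tau\pm\tau'}(\theta)\le F_\tau(\theta)+F_{\tau'}(\theta)$, with equality if $\tau$ and $\tau'$ project into intervals with disjoint interiors.
- Moving each projected atom by at most $\eta$ changes $F_\tau(\theta)$ by at most $\eta\|\tau\|$.

On the line, the 1-Wasserstein distance is the $L^1$ distance between distribution functions. So for $\mu_1,\mu_2\in\mathcal D_N$,
$$\mathcal W=F_\tau,\qquad\text{where }\ \tau=\mu_1-\mu_2-\pi_\Delta(\mu_1-\mu_2)\ \text{ and }\ \|\tau\|\le4N. \tag{2}$$
Conversely, diagrams can imitate any configuration in all directions but one.

**Lemma 2.1.** *Let $\tau$ be a configuration with $\|\tau\|\le N$. There is a sequence of pairs of diagrams in $\mathcal D_N$ along which $\mathrm{SW}\to2S(\tau)$, $\mathcal W(\pi/4)=0$, and $\mathcal W(\theta)\to2F_\tau(\theta)$ for every $\theta\not\equiv\pi/4 \pmod\pi$.*

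*Proof.* Translate $\tau=\tau_+-\tau_-$ above the diagonal, and let $\tau'$ be its further translate by $(-T,T)$, where $T>0$. The diagrams $\mu_1=\tau_++\tau'_-$ and $\mu_2=\tau_-+\tau'_+$ have $\|\tau\|$ points each and the same projection onto $\Delta$. Hence $\mathcal W=F_{\tau-\tau'}\le2F_\tau$. This vanishes at $\pi/4$, and in any other direction it equals $2F_\tau$ for large $T$. Let $T\to\infty$ and use dominated convergence. ∎

## 3 The Sampling Theorem

### 3.1 Statement

Bernstein's inequality bounds the variation of a trigonometric polynomial by its degree times its $L^1$ norm. Our main result says that $F_\tau$ behaves in this respect like a polynomial of degree about $\|\tau\|$, even though it can have on the order of $\|\tau\|^2$ corners.

**Theorem 3.1.** *Let $n\ge4$. Every configuration $\tau$ with $\|\tau\|\le n$ satisfies*
$$\operatorname{Var}F_\tau\le n(\log n)^{C\log\log n}\,S(\tau).$$

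**Theorem 3.2.** *For all $N\ge4$, $M\ge1$ and $\mu_1,\mu_2\in\mathcal D_N$,*
$$|\mathrm{SW}_M(\mu_1,\mu_2)-\mathrm{SW}(\mu_1,\mu_2)|\le\frac{N(\log N)^{C\log\log N}}M\;\mathrm{SW}(\mu_1,\mu_2).$$

*Proof, given Theorem 3.1.* Take $\tau$ as in (2). The value $F_\tau(\theta_j)$ differs from the mean of $F_\tau$ on $[\theta_j,\theta_j+\pi/M]$ by at most the variation of $F_\tau$ on that arc. Averaging over $j$ gives $|S_M(\tau)-S(\tau)|\le\operatorname{Var}F_\tau/M$. Apply Theorem 3.1 with $n=4N$. ∎

To prove Theorem 3.1, we reduce $\tau$ to zero by collapsing larger and larger clusters of atoms. A collapse costs the diameter of the cluster times the mass that is still present (Section 3.2). The main point is that opposite atoms cancel fast enough to compensate for the growth of the diameters (Section 3.3).

### 3.2 Collapsing a cluster**Lemma 3.3.** *Let $\tau$ be a configuration, and let $\tau'$ be obtained by moving to a point $x$ some of the atoms of $\tau$ in $B(x,\ell)$. Then $\|\tau'\|\le\|\tau\|$ and*
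$$\operatorname{Var}(F_\tau-F_{\tau'})\le4\ell\,\|\tau\|.$$

*Proof.* The first claim is clear. For the second, we may take $x=0$. Then $D_\tau(\theta,t)=D_{\tau'}(\theta,t)$ for $|t|>\ell$. So $F_\tau-F_{\tau'}=\tilde F_\tau-\tilde F_{\tau'}$, where
$$\tilde F_\tau(\theta)=\int_{-\ell}^{\ell}|D_\tau(\theta,t)|\,dt$$
is again $\pi$-periodic. With $\chi(t)=\max(-\ell,\min(t,\ell))$, the triangle inequality gives
$$|\tilde F_\tau(\theta)-\tilde F_\tau(\theta')|\le\sum_z|\tau(\{z\})|\;\big|\chi(\langle z,u_\theta\rangle)-\chi(\langle z,u_{\theta'}\rangle)\big|.$$
During a full turn, $\langle z,u_\theta\rangle$ rises once and falls once. Hence $\chi(\langle z,u_\theta\rangle)$ has variation at most $4\ell$, however far $z$ is from the origin. A full turn is two periods, so $\operatorname{Var}\tilde F_\tau\le2\ell\|\tau\|$. The same bound holds for $\tau'$. ∎

### 3.3 Nearly balanced partitions

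Fix a configuration $\tau\neq0$ with $\|\tau\|\le n$, where $n\ge4$, and put $L=\log(3n)$. For a partition $\mathcal P$ of the support of $\tau$, define its *length* and its *imbalance* by
$$\operatorname{len}\mathcal P=\sum_{P\in\mathcal P}\operatorname{diam}P,\qquad \operatorname{imb}\mathcal P=\sum_{P\in\mathcal P}|\tau(P)| .$$
For $R>0$, let
$$q(R)=\min\{\operatorname{imb}\mathcal P:\operatorname{len}\mathcal P\le R\}.$$
This function is nonincreasing, integer-valued and bounded by $n$.

If $S(\tau)$ is small, then most atoms cancel in a typical projection. The next lemma shows that most of this cancellation already takes place inside planar clusters. Its last step is the classical use of the Riesz energy to control overlaps of projections, due to Kaufman [5] and Mattila [8].

**Lemma 3.4.** *For $0<r\le R$,*
$$q(R)\le q(r)\left(\frac{2S(\tau)}r+1296\,L^2\,\frac rR\right).$$

*Proof.* The claim is trivial if $R\le2r$ or $q(r)=0$, so assume otherwise. Take $\mathcal P$ with $\operatorname{len}\mathcal P\le r$ and $\operatorname{imb}\mathcal P=q(r)$, and put $s=r/q(r)$. For each block $P\in\mathcal P$, choose $x_P\in P$ and set
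$$\ell_P=\operatorname{diam}P,\qquad w_P=\ell_P+s|\tau(P)|+\frac rn .$$
There are at most $n$ blocks, so $\sum_Pw_P\le3r$. For a disc $B$, write $w(B)=\sum_{x_P\in B}w_P$.

*Step 1: a coarser partition.* Let $\lambda=R/(36r)$, and let $\rho_P$ be the largest $\rho$ with $\lambda\,w(B(x_P,\rho))\ge\rho$. It exists because $\rho=\lambda w_P$ qualifies and the left side is bounded and nondecreasing in $\rho$.

By the finite Vitali lemma, we can select pairwise disjoint discs among the $B(x_P,\rho_P)$ so that each $B(x_P,\rho_P)$ lies in the threefold dilate of a selected one. The selected radii sum to at most $3r\lambda=R/12$. Let $U$ be the union of the dilated discs. The diameters of its connected components sum to at most $R/2$.

Write $P\sim P'$ if $x_P$ and $x_{P'}$ lie in the same component of $U$. Merging equivalent blocks gives a partition $\mathcal Q$ with
$$\operatorname{len}\mathcal Q\le R/2+\sum_P\ell_P\le R .$$
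It therefore suffices to bound $\operatorname{imb}\mathcal Q$.

Fix $P$, and list the other blocks as $P_1,P_2,\dots$ in increasing order of $|x_P-x_{P_i}|$. Put $W_i=w_P+w_{P_1}+\dots+w_{P_i}$. If $P_i\not\sim P$, then $|x_P-x_{P_i}|>\rho_P$, and the maximality of $\rho_P$ gives $|x_P-x_{P_i}|>\lambda W_i$. Thus
$$\sum_{P'\not\sim P}\frac{w_{P'}}{|x_P-x_{P'}|}\le\frac1\lambda\sum_{i\ge1}\frac{W_i-W_{i-1}}{W_i}\le\frac1\lambda\log\frac{3r}{w_P}\le\frac L\lambda .$$
Multiplying by $w_P$ and summing over $P$, we obtain the following bound on a sum over ordered pairs:
$$\sum_{P\not\sim P'}\frac{w_Pw_{P'}}{|x_P-x_{P'}|}\le108\,L\,\frac{r^2}R . \tag{3}$$

*Step 2: groups in one projection.* Fix $\theta$, and put $t_P=\langle x_P,u_\theta\rangle$. The interval $I_P=[t_P-\ell_P,t_P+\ell_P]$ contains the projection of $P$. Call a real number *free* if it lies in no $I_P$, and call a block *charged* if $\tau(P)\ne0$.

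Sort the charged blocks by $t_P$. Cut this list between two consecutive blocks $P,P'$ whenever the free points between $t_P$ and $t_{P'}$ have measure at least $s$. This produces groups $G_1,\dots,G_g$. Let $J_k$ be the convex hull of $\{t_P:P\in G_k\}$. When we evaluate $\tau$, we identify a group with the union of its blocks.

Every block projects entirely to one side of any free point. So, at a free point $t$ between $J_k$ and $J_{k+1}$,
$$D_\tau(\theta,t)=T_k:=\tau(G_1)+\dots+\tau(G_k).$$
Hence $F_\tau(\theta)\ge s\sum_{k=1}^{g-1}|T_k|$. Since $T_0=T_g=0$, it follows that
$$\sum_k|\tau(G_k)|\le\frac{2F_\tau(\theta)}s . \tag{4}$$

*Step 3: comparing the groups with $\mathcal Q$.* Let $\widehat G_k$ be the set of all blocks $P$, charged or not, such that $I_P$ meets $J_k$. It contains $G_k$. The sets $\widehat G_k$ are pairwise disjoint, because distinct intervals $J_k$ are separated by free points. Let $V_k\in[r/n,3r]$ be the total weight of $\widehat G_k$.

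The free points of $J_k$ have measure at most $s\,\#G_k$, and the other points of $J_k$ are covered by the $I_P$ with $P\in\widehat G_k$. Since $|\tau(P)|\ge1$ for charged blocks,
$$|J_k|\le s\,\#G_k+2\sum_{P\in\widehat G_k}\ell_P\le2V_k .$$
Distinct blocks $P,P'\in\widehat G_k$ therefore satisfy $|t_P-t_{P'}|\le|J_k|+\ell_P+\ell_{P'}\le3V_k$. Consequently
$$\frac1{V_k}\le\kappa(t_P-t_{P'}),\qquad\text{where }\ \kappa(t)=\min\Big(\frac nr,\frac3{|t|}\Big)\mathbf 1_{\{|t|\le9r\}} . \tag{5}$$

Let $Q_k\in\mathcal Q$ be a class that carries the most weight within $\widehat G_k$, and let $e_k$ be the weight of the blocks of $\widehat G_k$ outside $Q_k$. For each $P\in\widehat G_k$, the blocks of $\widehat G_k$ that are not equivalent to $P$ weigh at least $e_k$ in total. Thus
$$V_ke_k\le\sum_{P,P'\in\widehat G_k,\ P\not\sim P'}w_Pw_{P'} . \tag{6}$$
Since $s|\tau(P)|\le w_P$, we also have
$$\sum_{Q\ne Q_k}|\tau(G_k\cap Q)|\le\frac{e_k}s,\qquad |\tau(G_k\cap Q_k)|\le|\tau(G_k)|+\frac{e_k}s .$$
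Now $\tau(Q)=\sum_k\tau(G_k\cap Q)$ for every $Q\in\mathcal Q$. Using (4), (5) and (6), we get
$$\operatorname{imb}\mathcal Q\le\sum_k\Big(|\tau(G_k)|+\frac{2e_k}s\Big)\le\frac2s\Big(F_\tau(\theta)+\sum_{P\not\sim P'}w_Pw_{P'}\,\kappa\big(\langle x_P-x_{P'},u_\theta\rangle\big)\Big). \tag{7}$$

*Step 4: averaging.* The function $\kappa$ is even and nonincreasing on $[0,\infty)$, and $\sin\alpha\ge2\alpha/\pi$ on $[0,\pi/2]$. So, for $v\ne0$,
$$\frac1\pi\int_0^\pi\kappa(\langle v,u_\theta\rangle)\,d\theta\le\frac1{|v|}\int_0^\infty\kappa(t)\,dt=\frac{3+3L}{|v|}\le\frac{6L}{|v|}.$$
The partition $\mathcal Q$ does not depend on $\theta$. Averaging (7) and applying (3) gives
$$\operatorname{imb}\mathcal Q\le\frac2s\Big(S(\tau)+648\,L^2\frac{r^2}R\Big).$$
Since $s=r/q(r)$, this is the claim. ∎

In units where $S(\tau)=1$, the lemma lets us pass from length $r$ to length $r^2$ in one step. Only $O(\log\log n)$ steps are then needed to exhaust all scales.

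**Proposition 3.5.** *For all $R>0$, we have $R\,q(R)\le n(\log n)^{C\log\log n}\,S(\tau)$.*

*Proof.* After a dilation, $S(\tau)=1$. Put $K=1298L^2$. For $R\ge1$, Lemma 3.4 with $r=\sqrt R$ gives
$$R\,q(R)\le K\sqrt R\;q(\sqrt R).$$
Also $R\,q(R)\le2n$ for $R\le2$. By induction on $k$,
$$R\,q(R)\le2nK^k\qquad\text{for }0<R\le2^{2^k}. \tag{8}$$
We can choose an integer $k\le\log_2L+C$ with $2^{2^k}>2nK^k$. Then (8) gives $q(2^{2^k})<1$. Since $q$ is integer-valued and nonincreasing, it vanishes from that point on. So, for this $k$, the bound in (8) holds for all $R$. Finally, $2K^k\le(\log n)^{C\log\log n}$. ∎

### 3.4 Proof of Theorem 3.1

We may assume that $\tau\ne0$ and $S(\tau)=1$. Let $\Gamma=n(\log n)^{C\log\log n}$ be the bound of Proposition 3.5, and let $J=O(\log n)$ be the least integer with $2^J>\Gamma$.

For $0\le j\le J$, choose a partition $\mathcal P_j$ attaining $q(2^j)$. Let $\mathcal Q_j$ be the finest partition that is coarser than each of $\mathcal P_0,\dots,\mathcal P_j$. Two points in one block of $\mathcal Q_j$ are joined by a chain of distinct overlapping blocks of these partitions, and merging blocks does not increase the imbalance. Therefore
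$$\operatorname{len}\mathcal Q_j\le\sum_{i\le j}2^i\le2^{j+1},\qquad\operatorname{imb}\mathcal Q_j\le q(2^j)\le2^{-j}\Gamma .$$

Choose a point $x_Q$ in each block $Q$, and set $\tau_j=\sum_{Q\in\mathcal Q_j}\tau(Q)\,\delta_{x_Q}$ and $\tau_{-1}=\tau$. Then $\|\tau_j\|\le2^{-j}\Gamma$ for $j\ge0$. In particular $\tau_J=0$.

The partitions $\mathcal Q_j$ are nested. So we can pass from $\tau_{j-1}$ to $\tau_j$ by treating the blocks $Q\in\mathcal Q_j$ one at a time, moving the atoms in $Q$ to $x_Q$. Lemma 3.3 gives
$$\operatorname{Var}(F_{\tau_{j-1}}-F_{\tau_j})\le4\,\|\tau_{j-1}\|\operatorname{len}\mathcal Q_j .$$
The right side is at most $8n$ for $j=0$, and at most $16\Gamma$ for $j\ge1$. Summing over $j$ gives $\operatorname{Var}F_\tau\le8n+16J\Gamma$, which has the required form. ∎

### 3.5 Metric equivalence for the computed kernel

A kernel $k$ induces the distance $d_k(x,y)=\big(k(x,x)+k(y,y)-2k(x,y)\big)^{1/2}$.

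**Corollary 3.6.** *Let $N\ge4$, $0<\varepsilon\le\frac12$ and $M\ge N(\log N)^{C\log\log N}/\varepsilon$. Then, on $\mathcal D_N$ and for every bandwidth $\sigma>0$,*
$$cN^{-2}d_1\le\mathrm{SW}_M\le3\sqrt2\,d_1,\qquad(1-\varepsilon)\,d^2_{k_{\rm SW}}\le d^2_{k_M}\le(1+\varepsilon)\,d^2_{k_{\rm SW}} .$$

*Proof.* Theorem 3.2 gives $(1-\varepsilon)\mathrm{SW}\le\mathrm{SW}_M\le(1+\varepsilon)\mathrm{SW}$, so the first claim follows from (1). The second follows because $x\mapsto2-2e^{-x/2\sigma^2}$ is increasing, concave and zero at the origin. ∎

Any improvement of (1) passes to $\mathrm{SW}_M$ in the same way.

## 4 Lower Bounds

We give three families of configurations. Lemma 2.1 turns each of them into pairs of diagrams.

### 4.1 Dipoles on a circle

The first family is a thinned version of the classical polygon example [11].

**Theorem 4.1.** *Let $N\ge4$. If $M\le N/2$, then $\mathrm{SW}_M$ vanishes on some pair of distinct diagrams in $\mathcal D_N$. If $M>N/2$, then $E(N,M)\ge N/(7M)$.*

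*Proof.* For $a\in\mathbb Z/M$, put $\phi_a=-\pi/2+2\pi a/M$. Given a set $A\subset\mathbb Z/M$ of size $k$ and a small $\eta>0$, let
$$\tau=\sum_{a\in A}\tau_a,\qquad\tau_a=\delta_{u_{\phi_a+\eta}}-\delta_{u_{\phi_a-\eta}} .$$
Then $\|\tau\|=2k$ and $F_{\tau_a}(\theta)=2\sin\eta\,|\sin(\phi_a-\theta)|$.

Suppose that $a+b\equiv j\pmod M$. Then $\phi_b-\theta_j\equiv-(\phi_a-\theta_j)\pmod{2\pi}$, so the projections of $\tau_a$ and $\tau_b$ in direction $\theta_j$ are opposite measures. They cancel if $a\ne b$, and they vanish if $a=b$.

If $M\le N/2$, take $A=\mathbb Z/M$. Then $S_M(\tau)=0$ and $\tau\ne0$. The diagrams built in the proof of Lemma 2.1 are distinct and satisfy $\mathcal W\le2F_\tau$. This proves the first claim.

If $M>N/2$, take $k=\lfloor N/2\rfloor$. Since $\sum_{i=1}^{M-1}\sin^2(\pi i/M)=M/2$, averaging over all $k$-subsets yields a set $A$ with
$$\sum_{a,b\in A,\ a\ne b}\Big|\sin\frac{\pi(a-b)}M\Big|\ge\frac{k(k-1)}2 .$$
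We bound $F_\tau(\theta_j)$ by the sum of $F_{\tau_a}(\theta_j)$ over the dipoles that do not cancel. Each ordered pair $(a,b)$ removes the term $2\sin\eta\,|\sin(\pi(a-b)/M)|$ at $j\equiv a+b$. Moreover $\sum_j|\sin(\phi_a-\theta_j)|=\cot(\pi/2M)\le2M/\pi$. Hence
$$\frac{S_M(\tau)}{2\sin\eta}\le\frac{2k}\pi-\frac{k(k-1)}{2M}.$$
For all but finitely many $\theta$, the projected dipoles are disjoint once $\eta$ is small. By dominated convergence, $S(\tau)/(2\sin\eta)\to2k/\pi$ as $\eta\to0$.

In Lemma 2.1, the limit of $\mathrm{SW}_M$ is at most $2S_M(\tau)$. So $E(N,M)\ge\pi(k-1)/(4M)$, and $k-1\ge N/5$ finishes the proof. ∎

In particular, Algorithm 1 of [3] needs more than $N/2$ directions to guarantee any relative error below $1$. It then takes at least quadratic time, whereas the exact algorithm of [3] takes time $O(N^2\log N)$ in general position.

### 4.2 Two Kakeya-type sets

**Theorem 4.2.** *If $N\ge4$ and $M\ge CN^2\log N$, then $E(N,M)\ge cN\sqrt{\log N}/M$.*

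We build a configuration whose vertical projection is a comb and whose typical projection is much smaller. Two distant copies of it then interfere at exactly the sampling frequency. The placement of the points adapts the binary-digit construction of Kakeya sets in Keich [6].

*Proof.* By Theorem 4.1, we may assume that $N$ is large. Let $m=2^k$ with $4m\le N<8m$. For $1\le i\le k$ and $\omega\in\{0,1\}^k$, put
$$\beta_i=\frac{\pi i}{k+1},\qquad v_i=2^i(\cot\beta_i,\,1),\qquad z_\omega=\sum_i\omega_iv_i .$$
The ordinates $y_\omega$ of the points $z_\omega$ are $0,2,\dots,2m-2$. Their abscissae lie in an interval that contains $0$ and has length at most $X=(k+1)m$. For signs $s_\omega=\pm1$, define
$$\nu=\sum_\omega s_\omega\big(\delta_{z_\omega}-\delta_{z_\omega+(0,1)}\big).$$
Note that $F_\nu\le m$.

*Step 1: the signs can be chosen so that $S(\nu)\le Cm/\sqrt k$.* Project onto $u=(-\sin\beta,\cos\beta)$, where $\beta_j\le\beta\le\beta_j+\pi/(k+1)$ and $1\le j\le k$. Put $a_i=\min(i,k+1-i)$. For $i\le j$, we have $\sin\beta_i\ge2a_i/(k+1)$ and $a_j\le(j-i+1)a_i$. Hence
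$$|\langle v_i,u\rangle|=2^i\,\frac{|\sin(\beta_i-\beta)|}{\sin\beta_i}\le\frac\pi2\cdot\frac{2^i(j-i+1)^2}{a_j}.$$
Once $\omega_{j+1},\dots,\omega_k$ are fixed, the segments $[z_\omega,z_\omega+(0,1)]$ therefore project into an interval of length at most $1+\sum_{i\le j}|\langle v_i,u\rangle|\le C2^j/a_j$. So the union of all $m$ projected segments has measure at most $Cm/a_j$.

Let $p(t)$ count the projected segments that contain $t$, so that $\int p\le m$. For independent uniform signs, $\mathbb E|D_\nu|\le\sqrt{p(t)}$ at the point $t$. By the Cauchy–Schwarz inequality, $\mathbb EF_\nu\le Cm/\sqrt{a_j}$ in this direction. Using $F_\nu\le m$ on the remaining arc $0\le\beta\le\beta_1$, we get
$$\mathbb E\,S(\nu)\le\frac{Cm}{k+1}\Big(1+\sum_{j=1}^ka_j^{-1/2}\Big)\le\frac{Cm}{\sqrt k}.$$
Fix signs that achieve this bound.

*Step 2: interference.* Let $H=2M/\pi$, which is at least $2X$. Let $\nu'$ be the translate of $\nu$ by $(H,0)$, and put $\tau=\nu-\nu'$. For $|\phi|\le\pi/2$, let $g(\phi)$ be the value of $2F_\nu-F_\tau$ in the direction $(\sin\phi,\cos\phi)$. The sampled directions correspond to $\phi\in(\pi/M)\mathbb Z$.

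The projection of $\nu$ lies in an interval of length $X|\sin\phi|+2m$, and that of $\nu'$ is shifted by $H\sin\phi$. So $g$ vanishes outside the window $|\phi|\le\pi^2m/M$.

Inside the window we compare with the vertical projection of $\nu$. Its distribution function is $f=\sum_\omega s_\omega\mathbf 1_{[y_\omega,y_\omega+1)}$. Define
$$h(y)=2m-\int|f(t)-f(t-y)|\,dt=2\sum_{s_\omega=s_{\omega'}}\big(1-|y-y_\omega+y_{\omega'}|\big)_+ .$$
The last sum runs over $Z\ge m^2/2$ ordered pairs. All the $y_\omega$ are even, so
$$\sum_{j\in\mathbb Z}h(2j)=2Z,\qquad\int_{\mathbb R} h=2Z . \tag{9}$$

For $\phi$ in the window, an atom of $\nu$ with ordinate $y$ projects to $y+O(km^2/M)$. The corresponding atom of $\nu'$ projects to $y+H\phi+O(km^2/M)$. Indeed, both errors are at most $X|\phi|+m\phi^2+H|\phi|^3$. Consequently
$$g(\phi)=h(H\phi)+O(km^3/M)$$
in the window, and both $g(\phi)$ and $h(H\phi)$ vanish outside it.

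The window has length $O(m/M)$ and contains $O(m)$ sampled directions, at which $H\phi$ takes the even integer values. By (9), the sampled mean of $g$ exceeds its true mean by
$$\frac{2Z}M-\frac{2Z}{\pi H}+O\Big(\frac{km^4}{M^2}\Big)=\frac ZM+O\Big(\frac{km^4}{M^2}\Big)\ge\frac{m^2}{4M},$$
provided that the constant in the hypothesis on $M$ is large enough.

*Step 3: conclusion.* Since $g=2F_\nu-F_\tau$, one of the two configurations $\nu,\tau$ satisfies $|S_M-S|\ge m^2/(12M)$. Both have total variation at most $4m\le N$, and both satisfy $S\le Cm/\sqrt k$ and $F\le2m$. The exceptional direction in Lemma 2.1 accounts for at most $2m/M$ of $S_M$. Therefore
$$E(N,M)\ge\frac{m^2/12-2m}{M}\cdot\frac{\sqrt k}{Cm}\ge\frac{cN\sqrt{\log N}}M .\qquad∎$$

### 4.3 Other sets of directions

The two theorems above use the equal spacing. For arbitrary directions we have a weaker bound. It uses thin measures with vanishing transverse moments, in the spirit of the examples of [1].

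**Proposition 4.3.** *Let $N\ge8$ and $A\ge1$. Suppose that directions $\alpha_1,\dots,\alpha_M$ and weights $w_j\ge0$ satisfy*
$$A^{-1}\,\mathrm{SW}\le\sum_jw_j\mathcal W(\alpha_j)\le A\,\mathrm{SW}$$
*for all pairs of diagrams in $\mathcal D_N$. Then $M\ge c\sqrt N/A^2$.*

*Proof.* Fix a smooth distribution function $\Phi$ that increases strictly from $0$ to $1$ on $[0,1]$. Put $m=\lfloor N/8\rfloor$ and $\rho=m^{-1/2}$, and define $x_i\in(0,1]$ by $\Phi(x_i)=i/m$. Let
$$\tau=\sum_{i=1}^m\sum_{a=0}^3(-1)^a\binom3a\,\delta_{(x_i,\,a\rho)} .$$
Then $F_\tau\le4m\rho=4\sqrt m$, with equality in the vertical direction. In the direction $(\sin\phi,\cos\phi)$, where $0<\phi<\pi$,
$$D_\tau=\sum_{a=0}^3(-1)^a\binom3a\Big\lfloor m\,\Phi\Big(\frac{t-a\rho\cos\phi}{\sin\phi}\Big)\Big\rfloor .$$
Removing the integer parts changes this by at most $8$, and only on an interval of length at most $4$. A third difference of $\Phi$ with step $\eta$ has $L^1$ norm at most $|\eta|^3\|\Phi'''\|_1$. Hence $F_\tau\le32+Cm\rho^3/\sin^2\phi$. The two bounds on $F_\tau$ together give $S(\tau)\le C(1+m\rho^2)\le C$.

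Rotate $\tau$ so that its peak lies at $\alpha_j$. If $\alpha_j\not\equiv\pi/4$, Lemma 2.1 and the upper inequality give $w_j\le CA/\sqrt N$.

On the other hand, for a one-point diagram and the empty diagram, $\mathcal W(\theta)$ is proportional to $|\sin(\theta-\pi/4)|$. The lower inequality then shows that the weights with $\alpha_j\not\equiv\pi/4$ sum to at least $2/(\pi A)$. The bound on $M$ follows. ∎

## 5 Conclusion

To reach relative accuracy $\varepsilon<1$ on all diagrams with at most $N$ points, the approximate Sliced Wasserstein distance needs at least $N/(7\varepsilon)$ equally spaced directions, and $N^{1+o(1)}/\varepsilon$ suffice. So, up to a factor $N^{o(1)}$, the number of such directions that separates diagrams already preserves all their Sliced Wasserstein distances within a constant factor. These are worst-case statements, and they are compatible with the good classification accuracy reported in [3] for a few directions.

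Two gaps remain. The growth of $\sup_M M\,E(N,M)/N$ lies between $\sqrt{\log N}$ and $(\log N)^{O(\log\log N)}$, and we do not know its exact order. If the directions may be chosen freely, the number needed for constant-factor accuracy lies between $c\sqrt N$ and $N^{1+o(1)}$.
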